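\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\bX}{\mathbf X}
\newcommand{\btheta}{\boldsymbol{\hat\theta}}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\cG}{\mathscr G}
\newcommand{\cH}{\mathscr H}
\newcommand{\cA}{\mathscr A_\lambda}
\newcommand{\ts}{\tau^\star_\lambda}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{center}
{\Large\textbf{\textsf{The Tolerance of Collaborative Inference\\ to Mistuned Weights}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent A sparse network of $N$ agents can estimate a mean as precisely as a central processor, provided that its averaging weights are exactly balanced. We ask how much imbalance it can bear. Suppose that the weights used by each agent are only known to lie within a factor $\lambda$ of one another. We prove that large undirected networks of degree at most $d$ can guarantee a fixed fraction of the centralized precision if and only if $\lambda<\sqrt{d-1}$. Every non-bipartite Ramanujan graph reaches this threshold, even when the weights change over time. Between $\sqrt{d-1}$ and $d-1$, we find the exact exponent of the unavoidable loss and show that random regular graphs attain it. In that range a good spectrum is no longer enough. We construct asymptotically Ramanujan graphs that are worth only a bounded number of agents once $\lambda$ is of order $\sqrt d\log d$, and we prove that this order is exact.
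\medskip

\noindent\emph{Index Terms} --- Collaborative estimation, stochastic matrix, robustness, biased random walk, Ramanujan graph, random regular graph.
\medskip

\noindent\emph{2020 Mathematics Subject Classification}: 62F12, 68W15, 05C48, 05C81.
\end{abstract}

\section{Introduction}
When data arrive at many sites and cannot be pooled, a common remedy is to let each site repeatedly average its estimate with those of a few neighbors. \citet{BBC} measured the statistical cost of doing so in the basic case of a mean. They showed that the cost vanishes in the long run exactly when the matrix of averaging weights is irreducible, aperiodic, and bistochastic. They also proposed Ramanujan graphs with uniform weights as networks that achieve this quickly with few links.

In practice, whoever designs the links may have limited control over the weights. Sensors receive their neighbors through channels of unequal gain, and institutions trust some of their partners more than others. Each such distortion may be modest. Yet distortions multiply along paths, and in a large network they can give a small group of agents a disproportionate influence on everyone's estimate.

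Several lines of work bear on this phenomenon. \citet{GJ} showed that repeated averaging in a growing population is consistent precisely when the largest individual influence tends to zero. \citet{ABKLP} proved that a controller who slightly biases a random walk on a bounded-degree regular graph can raise the stationary probability of a vertex by a polynomial factor; see also \citet{HSS}. \citet{OSS} considered reversible walks whose adjacent edge weights differ by a factor at most $\lambda$. On a $d$-regular expander with spectral gap $\gamma$, they showed that a constant gap survives if $\lambda\le1+\gamma/32$ and can be destroyed if $\lambda\ge2d$. Closest to our methods, \citet{DMOZ} used $\ell^p$ norms to prove that walks driven by weak sources of randomness accumulate entropy on lossless expanders. They also pointed to entropy rate one half as an obstacle for spectral arguments.

However, these results do not tell us at what level of distortion a network stops being statistically efficient, or which networks hold out longest. To our knowledge, neither question has been raised. The variance of the estimates depends on the sum of the squared influences, so it has to be controlled against an adversary who may favor groups of every size at once. Our goal is to determine the exact breaking point and to describe what happens beyond it.

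In Section 2 we define the guaranteed performance ratio of a graph. In Section 3 we show that, in degree at most $d$, this ratio tends to zero as soon as $\lambda\ge\sqrt{d-1}$. Section 4 establishes that Ramanujan graphs withstand every smaller $\lambda$. Section 5 treats larger distortions, for which random regular graphs remain optimal while other graphs with an equally good spectral gap fail completely. All the main proofs are in Section 6.

\section{The model}
Agent $i\in\{1,\hdots,N\}$ receives an observation $X^{(i)}_t$ at each time $t\ge1$. The observations are i.i.d., with mean $\theta$ and variance $\sigma^2\in(0,\infty)$, and we set $\bX_t=(X_t^{(1)},\hdots,X_t^{(N)})^\top$. Given deterministic stochastic matrices $A^{(1)},A^{(2)},\hdots$, the vector of estimates starts from $\btheta_1=\bX_1$ and obeys
$$\btheta_{t+1}=\frac t{t+1}A^{(t)}\btheta_t+\frac1{t+1}\bX_{t+1}.$$
The empirical mean of all $Nt$ observations has variance $\sigma^2/(Nt)$. The \emph{performance ratio} $\tau_t$ is this variance divided by the average mean squared error of the agents. Since $t\btheta_t=\sum_{k=0}^{t-1}A^{(t-1)}\cdots A^{(t-k)}\bX_{t-k}$, independence gives
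\begin{equation}\label{ratio}
\tau_t=\frac{\sigma^2/t}{\mathbb E\|\btheta_t-\theta\mathbf 1\|^2}=\frac{t}{\sum_{k=0}^{t-1}\|A^{(t-1)}\cdots A^{(t-k)}\|^2}\in\Big[\frac1N,1\Big].
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm of a vector or matrix, and the empty product is the identity. The model of \citet{BBC} is the case $A^{(t)}\equiv A$. When $A$ is irreducible and aperiodic, with stationary distribution $\bmu$ (a row vector), their Proposition 3.2 states that
\begin{equation}\label{limit}
\tau_t\to\tau_\infty(A)=\frac1{N\|\bmu\|^2}\quad\mbox{as }t\to\infty.
\end{equation}

Now let $\cG$ be a connected, non-bipartite, undirected graph on $\{1,\hdots,N\}$, and let $\lambda\ge1$. We denote by $\cA=\cA(\cG)$ the set of stochastic matrices $A=(a_{ij})$ such that $a_{ij}>0$ exactly when $i$ and $j$ are adjacent, and
$$a_{ij}\le\lambda a_{ik}\quad\mbox{for all neighbors $j,k$ of $i$}.$$
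No symmetry or reversibility is required. The \emph{guaranteed performance ratio} of $\cG$ is
$$\ts(\cG)=\inf_{A\in\cA}\tau_\infty(A).$$
One may read $N\ts(\cG)$ as the number of agents that the network is sure to be worth. If it is of order $N$, then mistuning costs only a constant factor. If it is bounded, then collaboration may gain only a constant factor over working alone.

For example, under full communication every entry of $A$ is at most $\lambda/N$. The same is then true of $\bmu$, and so $\ts\ge1/\lambda$. We want to know when a bound independent of $N$ is possible with a bounded number of neighbors per agent.

Throughout, $d\ge3$ is fixed and
$$q=d-1,\qquad \alpha=\frac{\log\lambda}{\log q}.$$
The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d$, $\lambda$, and the other fixed parameters of a statement, and never on $N$, $t$, the graph, or the matrices.

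\section{Limits on the performance ratio}
We begin with a bound that no sparse undirected network escapes.

\begin{pro}\label{barrier}
Assume that each vertex of $\cG$ has at most $d$ neighbors, possibly including itself. Then
$$\ts(\cG)\le C\times\begin{cases}
1/\log N&\mbox{if }\lambda=\sqrt q\\
N^{1-2\alpha}&\mbox{if }\sqrt q<\lambda<q\\
(\log N)^2/N&\mbox{if }\lambda=q\\
1/N&\mbox{if }\lambda>q.
\end{cases}$$
\end{pro}

The proof uses the strategy of \citet{ABKLP}, in which everyone leans toward one fixed agent. Influence then decays like $\lambda^{-r}$ at distance $r$ from that agent, where there are at most about $q^r$ vertices. The squared influences are therefore summable when $\lambda^2>q$.

Graphs of slow growth fare much worse. The tridiagonal matrices $A_1$ and $A_2$ of \citet{BBC} have $\tau_\infty=1$. Nevertheless, inequality (\ref{spheres}) below shows that their graphs satisfy $\ts\le C/N$ for \emph{every} $\lambda>1$.

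We note that the proposition does rely on links being undirected. On a directed cycle with self-loops, $\mu_i$ is proportional to $1/(1-a_{ii})$, so that $\tau_\infty(A)\ge1/\lambda$.

\section{Ramanujan graphs}
From now on, $\cG$ is $d$-regular, without self-loops or multiple edges. Let $G=(g_{ij})$ be its adjacency matrix, and let $\Lambda(\cG)$ be the largest absolute value of an eigenvalue of $G$ on the orthogonal complement of $\mathbf 1$. We call $\cG$ \emph{Ramanujan} if $\Lambda(\cG)\le2\sqrt q$. A sequence of graphs is \emph{asymptotically Ramanujan} if $\Lambda(\cG)\le2\sqrt q+\mathrm o(1)$ as $N\to\infty$.

Very small distortions can be handled by perturbation. We have $|a_{ij}-g_{ij}/d|\le(\lambda-1)g_{ij}/d$ and $\bmu(I_N-G/d)=\bmu(A-G/d)$, so that
$$1-\tau_\infty(A)=\frac{\|\bmu-\mathbf 1^\top/N\|^2}{\|\bmu\|^2}\le\Big(\frac{\lambda-1}{1-\Lambda(\cG)/d}\Big)^2.$$
Whatever the degree, this says nothing for $\lambda\ge2$. Our first main result covers the whole range left open by Proposition \ref{barrier}.

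\begin{theo}\label{ramanujan}
Let $1\le\lambda<\sqrt q$ and $\Lambda<\lambda+q/\lambda$. If $\Lambda(\cG)\le\Lambda$, then for every sequence of matrices in $\cA$ and all $t\ge1$,
$$\tau_t\ge\frac{c}{1+N/t}.$$
In particular, for each $\lambda<\sqrt{d-1}$, all $d$-regular Ramanujan graphs satisfy $\ts(\cG)\ge c$.
\end{theo}

The last assertion holds because $\lambda+q/\lambda>2\sqrt q$. The inequality being strict, it extends to asymptotically Ramanujan sequences, and these exist in every degree \citep{Fr}. Together with Proposition \ref{barrier}, this answers our question.

\begin{cor}\label{degree}
Let $d\ge3$ and $\lambda\ge1$. There exist arbitrarily large undirected graphs with at most $d$ neighbors per vertex and $\ts$ bounded away from zero if and only if
$$\lambda<\sqrt{d-1}.$$
\end{cor}

Thus, to tolerate a factor $\lambda$, the degree required is exactly $\lfloor\lambda^2\rfloor+2$. The $3$- and $5$-regular Ramanujan graphs simulated by \citet{BBC} tolerate all factors below $\sqrt2$ and $2$, respectively. Moreover, the guarantee takes effect after a time of order $N$, as it does with perfect weights.

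The corollary also gives the value $2\sqrt{d-1}$ a statistical meaning. With perfect weights, any family of expanders becomes efficient in time $\mathrm O(N)$, and the Ramanujan bound only affects a constant. With mistuned weights, it is exactly the bound under which Theorem \ref{ramanujan} meets Proposition \ref{barrier}.

A one-step spectral argument, based on $A\le\lambda G/(\lambda+q)$, would stop at $\lambda=q/(2\sqrt q-1)$, which is about $1.09$ when $d=3$. To reach $\sqrt q$, we follow many steps at once on the covering tree and compare the result with non-backtracking walks. This route was used for the unbiased walk by \citet{LP}.

\section{Beyond the threshold}
For $\lambda>\sqrt q$, a polynomial loss is unavoidable. The next theorem shows that Proposition \ref{barrier} gives its exact exponent, and that a typical regular graph is optimal at every $\lambda$.

\begin{theo}\label{random}
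Let $\cG$ be a uniformly random $d$-regular graph on $N$ vertices, where $N\to\infty$ with $Nd$ even. Fix $\sqrt q\le\lambda<q$ and $\varepsilon>0$. With probability tending to $1$, for every sequence of matrices in $\cA(\cG)$ and all $t\ge1$,
$$\tau_t\ge\frac c{N^{2\alpha-1+\varepsilon}+N/t}.$$
Consequently, for every $\lambda\ge1$, in probability,
$$\frac{\log\big(N\ts(\cG)\big)}{\log N}\to\begin{cases}1&\mbox{if }\lambda\le\sqrt q\\ 2-2\alpha&\mbox{if }\sqrt q\le\lambda\le q\\ 0&\mbox{if }\lambda\ge q.\end{cases}$$
\end{theo}

The weights may be chosen with full knowledge of the graph. The proof relies on an $\ell^p$ contraction, as in \citet{DMOZ}. The new point is to obtain it for every $p\in(1,1/\alpha)$, in each fixed degree.

The proof of the lower bound uses the sparsity of small subgraphs and no eigenvalues. One may wonder whether a good spectrum would do as well. The answer is negative, and the extent of the failure can be determined.

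\begin{theo}\label{trap}
Let $d\ge145$.
\begin{enumerate}[$(i)$]
\item If $\sqrt q\le\lambda\le\frac1{12}\sqrt d\,\log_2(d/64)$, then every $d$-regular graph with $\Lambda(\cG)\le\frac52\sqrt d$ satisfies
$$N\ts(\cG)\ge cN^{\sqrt d/(8\lambda)}.$$
\item There is an asymptotically Ramanujan sequence of $d$-regular graphs $\cG_N$, defined for all large even $N$, such that for every $\lambda\ge\sqrt q$,
$$N\ts(\cG_N)\le CN^{75\sqrt d/\lambda}.$$
If in addition $\lambda\ge1100\sqrt d\log d$, then $N\ts(\cG_N)\le C$.
\end{enumerate}
\end{theo}

This is a statement about large fixed degrees, and we have not tried to optimize its constants. It shows that the worst asymptotically Ramanujan networks are worth $N^{\Theta(\sqrt d/\lambda)}$ agents until $\lambda$ reaches the order $\sqrt d\log d$, and a bounded number afterwards. Random graphs do not break down completely before $\lambda=d-1$. For instance, take $\lambda=q^{3/5}$ with $d$ large. A random graph is then worth $N^{4/5+\mathrm o(1)}$ agents and $\cG_N$ is worth $\mathrm O(1)$, although both have $\Lambda\le2\sqrt q+\mathrm o(1)$.

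We obtain $\cG_N$ by planting a subgraph in a good expander, a method due to \citet{Ka} and developed by \citet{AGS} and \citet{MM}. The difficulty here is that the weights are bounded below, so the associated walk takes wrong turns at a constant rate. The planted subgraph must bring it back after any succession of wrong turns, while having spectral radius at most $2\sqrt q$. We do not know whether the graphs in $(ii)$ can be made exactly Ramanujan.

\section{Proofs}
We first recall three properties of random regular graphs. They can be found in \citet{Fr}, \citet[Section 2]{Wo}, and \citet[Theorem 4.16]{HLW}, respectively. The second follows from the boundedness in probability of the number of short cycles.

\begin{theo}\label{facts}
Fix $\eta>0$ and $R\ge1$. There is $\delta_0=\delta_0(d,\eta)>0$ such that a uniformly random $d$-regular graph $\cG$ on $N$ vertices has the following properties with probability tending to $1$.
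\begin{enumerate}[$(i)$]
\item $\Lambda(\cG)\le2\sqrt q+\eta$.
\item All but at most $\eta N$ of the balls of radius $R$ induce trees.
\item Every set $S$ of at most $\delta_0N$ vertices spans at most $(1+\eta)|S|$ edges.
\end{enumerate}
\end{theo}

We write $\cA^k$ for the set of products of $k$ matrices of $\cA$, $\|\cdot\|_p$ for the $\ell^p$ norm, and $p'$ for the exponent conjugate to $p$. Inequalities between matrices are entrywise. A row vector is \emph{$\delta$-sparse} if it is nonnegative and has at most $\delta N$ nonzero entries. By the Cauchy-Schwarz inequality, the orthogonal projection of such a vector $\nu$ on the constants has norm at most $\sqrt\delta\|\nu\|$.

\subsection{Proof of Proposition \ref{barrier}}
Fix a root, let $|i|$ be the distance from $i$ to it, and let $n_r$ be the number of vertices with $|i|=r$. Then $n_r\le2q^r$, and $n_{r+1}\le qn_r$ for $r\ge1$. For adjacent $i,j$, set $w_{ij}=\lambda^{-\min(|i|,|j|)}$ and $a_{ij}=w_{ij}/\sum_kw_{ik}$. At vertex $i$ the only possible values of $w_{ij}$ are $\lambda^{-|i|}$ and $\lambda^{1-|i|}$, so $A\in\cA$. Since $w$ is symmetric, $\mu_i$ is proportional to $\sum_kw_{ik}\in[\lambda^{-|i|},d\lambda^{1-|i|}]$. Hence, by (\ref{limit}),
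\begin{equation}\label{spheres}
\ts(\cG)\le(d\lambda)^2\,\frac{\big(\sum_rn_r\lambda^{-r}\big)^2}{N\sum_rn_r\lambda^{-2r}}.
\end{equation}
The denominator is at least $N$. With $R=\lceil\log_qN\rceil$, we have
$$\sum_rn_r\lambda^{-r}\le2\sum_{r\le R}(q/\lambda)^r+N\lambda^{-R}.$$
This is at most $CN^{1-\alpha}$, $C\log N$, or $C$, according as $\lambda<q$, $\lambda=q$, or $\lambda>q$. The last three cases follow.

For $\lambda=\sqrt q$, take instead $R=\lceil\frac12\log_qN\rceil$ and set $b=n_Rq^{-R}$. The sequence $(n_rq^{-r})_{r\ge1}$ is nonincreasing, so $\sum_rn_rq^{-r}\ge1+Rb$ and
$$\sum_rn_rq^{-r/2}\le CN^{1/4}+\sum_{r>R}\min\big(bq^{r/2},Nq^{-r/2}\big)\le C\big(N^{1/4}+\sqrt{bN}\big).$$
Thus $\ts(\cG)\le C(N^{-1/2}+1/R)\le C/\log N$.

\subsection{Proof of Theorem \ref{ramanujan}}
All our lower bounds go through the following reduction, an argument of Doeblin-Fortet type.

\begin{lem}\label{sparse}
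Let $p\in(1,2]$, $k\ge1$, and $\delta,\zeta\in(0,1)$. Assume that $\|\nu P\|_p\le\zeta\|\nu\|_p$ for all $P\in\cA^k$ and all $\delta$-sparse $\nu$. Then, for every sequence of matrices in $\cA$ and all $t\ge1$,
$$\tau_t\ge\frac c{N^{2/p-1}+N/t},$$
where $c$ depends only on $d,k,\delta,\zeta$.
\end{lem}

\begin{proof}
Split a probability vector as $\nu=\nu'+\nu''$, where $\nu'$ keeps the entries larger than $1/(\delta N)$. Then $\nu'$ is $\delta$-sparse. A column of $P\in\cA^k$ has at most $d^k$ nonzero entries, so the entries of $\nu''P$ are at most $d^k/(\delta N)$. Therefore
$$\|\nu P\|_p\le\zeta\|\nu\|_p+d^k\delta^{-1}N^{1/p-1}.$$
Probability vectors have $\ell^p$ norm at most $1$. By iteration, each row $\xi$ of a matrix in $\cA^n$ satisfies
$$\|\xi\|\le\|\xi\|_p\le\zeta^{\lfloor n/k\rfloor}+CN^{1/p-1}.$$
It remains to square this bound and insert it in (\ref{ratio}).
\end{proof}

A walk is non-backtracking if no step reverses the previous one. Let $G_n(i,j)$ be the number of non-backtracking walks of length $n$ from $i$ to $j$.

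\begin{lem}\label{tree}
Let $\lambda/q<\rho<1$ and $\omega=(\lambda/\rho+q\rho)/(\lambda+q)$. Then $\omega<1$, and every $P\in\cA^k$ satisfies
$$P\le\omega^k\sum_{n=0}^k\rho^nG_n.$$
\end{lem}

\begin{proof}
First, $(\lambda+q)(1-\omega)=(1-\rho)(q-\lambda/\rho)>0$. Consider the Markov chain started at $i$ whose successive transition matrices are the factors of $P$. Lift it to a chain $(Y_m)$ on the $d$-regular tree that covers $\cG$. Fix a vertex $v$ of this tree, and put $f(u)=\rho^{\dist(u,v)}$.

A vertex $u\ne v$ has exactly one neighbor closer to $v$. By the definition of $\cA$, the chain moves there with some probability $a\le\lambda/(\lambda+q)$. One step from $u$ therefore multiplies $f$, in expectation, by $a/\rho+(1-a)\rho\le\omega$. From $u=v$ the factor is $\rho\le\omega$. Hence
$$\mathbb P(Y_k=v)\le\mathbb Ef(Y_k)\le\omega^k\rho^{\dist(Y_0,v)}.$$
Exactly $G_n(i,j)$ vertices of the tree lie above $j$ at distance $n$ from $Y_0$. Summing over them, for $n\le k$, proves the lemma.
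\end{proof}

We now prove the theorem. The function $x\mapsto x+q/x$ increases on $[\sqrt q,\infty)$ and equals $\lambda+q/\lambda$ at $q/\lambda$. We may thus fix $x\in(\sqrt q,q/\lambda)$ with $\Lambda\le x+q/x$. The standard relations $G_0=I_N$, $G_1=G$, $G_2=G^2-dI_N$, and $G_{n+1}=GG_n-qG_{n-1}$ for $n\ge2$ amount to the identity of formal series
$$\sum_{n\ge0}G_nz^n=(1-z^2)\big((1+qz^2)I_N-zG\big)^{-1}.$$
If $\gamma$ is real and $|\gamma|\le x+q/x$, then $1-\gamma z+qz^2=(1-x_1z)(1-x_2z)$ with $|x_1|,|x_2|\le x$. Consequently, $G_n$ has operator norm at most $2(n+1)x^n$ on the orthogonal complement of $\mathbf 1$. On the constants, its norm is at most $d^n$.

Apply Lemma \ref{tree} with $\rho=1/x$. For $P\in\cA^k$ and $\delta$-sparse $\nu$, we obtain
$$\|\nu P\|\le\omega^k\sum_{n=0}^k\rho^n\|\nu G_n\|\le\Big(2(k+1)^2\omega^k+(k+1)d^k\sqrt\delta\Big)\|\nu\|.$$
Choose $k$, and then $\delta$, so that each term in the parentheses is at most $1/4$. Lemma \ref{sparse} with $p=2$ completes the proof.

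\subsection{Proof of Theorem \ref{random}}
Above the threshold, the matrix on the right-hand side of Lemma \ref{tree} is too large to be used as a whole. We shall cut each walk in two and bound the halves in different ways. The cutting points come from the next lemma, whose proof is a standard reduction of sparse graphs. Their use is inspired by the weak coloring numbers of \citet{KY}.

\begin{lem}\label{forest}
Let $L\ge1$ be an integer. Let $\cH$ be a finite graph in which every vertex set $S$ spans at most $(1+\frac1{6L+6})|S|$ edges. Then there is a set $B$ of vertices, at pairwise distances greater than $L$ in $\cH$, whose removal leaves a forest.
\end{lem}

\begin{proof}
We use induction on the number of vertices, and may assume that $\cH$ is nonempty and connected. A vertex of degree at most $1$ can be deleted, since this affects neither the cycles nor the other distances. If $\cH$ is a cycle, a single vertex will do for $B$.

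Otherwise, let $\cH$ have $v$ vertices, $e$ edges, and $b\ge1$ vertices of degree at least $3$. All degrees are at least $2$, so $b\le2(e-v)$. The edges split into $b+e-v$ paths, possibly closed, whose ends have degree at least $3$ and whose inner vertices have degree $2$. Since $b+e-v\le3(e-v)\le e/(2L+2)$, one of these paths has length at least $2L+2$. Delete its inner vertices and apply the induction hypothesis. Then add to $B$ an inner vertex lying at least $L+1$ steps from both ends. Every cycle that uses the path contains this vertex, and the path is too long to bring two of the other vertices within distance $L$.
\end{proof}

Choose $p\in(1,1/\alpha)$ with $2/p\le2\alpha+\varepsilon$, and note that $p<2$. Put $\rho=q^{-1/p'}$. Since $1/p'<1-\alpha$, we have $\lambda/q<\rho<1$. Let $\omega$ be as in Lemma \ref{tree}, and let $k$ be an integer to be fixed later. Until then, the constants $C$ do not depend on $k$. We work on the event of Theorem \ref{facts}$(iii)$ with $\eta=\min\big(d^{-k-1},1/(12k+6)\big)$, and take $N$ large.

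\medskip
\noindent\textbf{Rows and columns.} A ball of radius $k$ has fewer than $d^{k+1}$ vertices. It thus spans no more edges than vertices, and contains at most one cycle. In such a graph, a non-backtracking walk is determined by its ends, its length, and its direction around the cycle. Hence $G_n(i,j)\le2$ for $n\le k$. By Lemma \ref{tree}, any $Q\in\cA^m$ with $0\le m\le k$ then satisfies $Q_{ij}\le C\omega^m\rho^{\dist(i,j)}$. Spheres of radius $r$ have at most $2q^r$ vertices, $q\rho^{p'}=1$, and the rows of $Q$ sum to $1$. Therefore, for every vertex $z$,
\begin{equation}\label{rowcol}
\sum_iQ_{iz}^{p'}\le C(k+1)\omega^{mp'}\quad\mbox{and}\quad\sum_jQ_{zj}^p\le C\omega^{m(p-1)}.
\end{equation}

\noindent\textbf{Cutting the walks.} Let $\nu$ be $\delta$-sparse, where $\delta=\delta_0d^{-k-1}$. Let $\cH$ be the subgraph induced by the vertices within distance $k$ of the support of $\nu$. It has at most $\delta_0N$ vertices, so Lemma \ref{forest} applies with $L=2k$. Root each tree of the forest $\cH\setminus B$. For a vertex $i$ of $\cH$, let $W(i)$ consist of
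\begin{itemize}
\item the vertex of $B$ within distance $k$ of $i$ in $\cH$, if there is one (there cannot be two);
\item when $i\notin B$, the vertex $i$ and its ancestors up to $k$ generations back.
\end{itemize}
Then $|W(i)|\le k+2$. Moreover, every walk of length $k$ in $\cH$ from $i$ to $j$ visits $W(i)\cap W(j)$. Indeed, either it meets $B$, or it stays in the forest and passes through the nearest common ancestor of $i$ and $j$.

Let $P\in\cA^k$. For $0\le m\le k$, write $P=P_mP_m'$, where $P_m$ is the product of the first $m$ factors. For $i,j,z$ in $\cH$, define
$$U_m(i,z)=P_m(i,z)\mathbf 1_{\{z\in W(i)\}},\qquad D_m(z,j)=P'_m(z,j)\mathbf 1_{\{z\in W(j)\}},$$
and let all other entries be zero. Walks of length $k$ from the support of $\nu$ stay in $\cH$, so a union bound gives
$$\nu P\le\sum_{m=0}^k\nu U_mD_m.$$

\noindent\textbf{Conclusion.} By H\"older's inequality,
$$\|\nu U_m\|_p^p\le\sum_z\Big(\sum_{i:\,z\in W(i)}\nu_i^p\Big)\Big(\sum_iP_m(i,z)^{p'}\Big)^{p/p'}.$$
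The first bound in (\ref{rowcol}) thus yields $\|\nu U_m\|_p\le C(k+2)\omega^m\|\nu\|_p$. Next, each column of $D_m$ has at most $k+2$ nonzero entries. For $\xi\ge0$, it follows that
$$\|\xi D_m\|_p^p\le(k+2)^{p-1}\sum_z\xi_z^p\sum_jP_m'(z,j)^p.$$
The second bound in (\ref{rowcol}) yields $\|\xi D_m\|_p\le C(k+2)\omega^{(k-m)/p'}\|\xi\|_p$. Altogether,
$$\|\nu P\|_p\le C(k+2)^3\omega^{k/p'}\|\nu\|_p.$$
We fix $k$ so that this factor is at most $1/2$, and Lemma \ref{sparse} gives the first assertion.

For the second one, note that $\cG$ is connected and non-bipartite with probability tending to $1$, by Theorem \ref{facts}$(i)$. The upper bounds come from Proposition \ref{barrier} and $\ts\le1$. The lower bounds come from Theorems \ref{ramanujan} and \ref{facts}$(i)$ if $\lambda<\sqrt q$, from the first assertion if $\sqrt q\le\lambda<q$, and from $\ts\ge1/N$ if $\lambda\ge q$.

\subsection{Proof of Theorem \ref{trap}$(i)$}
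Put $s=\sqrt d/(6\lambda)$. The upper bound on $\lambda$ means that $(8/\sqrt d)^s\le1/2$. We claim that each row of $A\in\cA$ satisfies
\begin{equation}\label{renyi}
\sum_ja_{ij}^{1+s}\le(4\sqrt d)^{-s}.
\end{equation}
Let $m$ be the largest entry of the row. The claim is clear if $m\le1/(4\sqrt d)$. Otherwise, at least $d/2$ of the positive entries are at most $2/d\le8m/\sqrt d$. These entries satisfy $a_{ij}^s\le m^s/2$, and their total is at least $dm/(2\lambda)$. Hence
$$\sum_ja_{ij}^{1+s}\le m^s\Big(1-\frac{dm}{4\lambda}\Big)\le\big(me^{-3m\sqrt d/2}\big)^s\le\Big(\frac2{3e\sqrt d}\Big)^s,$$
which proves (\ref{renyi}) because $3e>8$.

Set $\kappa=s/(1+s)$ and $1/p=1-\kappa/2$, so that $p'=2/\kappa$. Let $\delta=1/(4d)$. Take a $\delta$-sparse $\nu$ and a column vector $f\ge0$, with $\|\nu\|_p=\|f\|_{p'}=1$. H\"older's inequality gives
$$\nu Af\le\Big(\sum_{i,j}\nu_i^pa_{ij}^{1+s}\Big)^{1-\kappa}\Big(\sum_{i,j}\nu_i^{p/2}g_{ij}f_j^{p'/2}\Big)^{\kappa}.$$
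By (\ref{renyi}), the first factor is at most $(4\sqrt d)^{-\kappa}$. The vectors $(\nu_i^{p/2})$ and $(f_j^{p'/2})$ have Euclidean norm $1$, and the former is $\delta$-sparse. The second sum is therefore at most $\Lambda(\cG)+d\sqrt\delta\le3\sqrt d$. By duality, $\|\nu A\|_p\le(3/4)^\kappa$. Lemma \ref{sparse} with $k=1$ now gives $N\ts(\cG)\ge cN^\kappa$, and $\kappa=\sqrt d/(6\lambda+\sqrt d)\ge\sqrt d/(8\lambda)$.

\subsection{Proof of Theorem \ref{trap}$(ii)$}
Set
$$h=\lfloor\sqrt q/12\rfloor,\qquad L=\lceil\log_2(2d)\rceil,\qquad D=2L+1.$$
Since $d\ge145$, we have $h\ge1$, $d/h\le25\sqrt d$, and $D\le4\log d$.

\medskip
\noindent\textbf{An infinite trap.} In the infinite rooted binary tree, replace each vertex by $h$ vertices and each edge by a complete bipartite graph. We call the result the \emph{core}, and denote its layers by $F_0,F_1,\hdots$, so that $|F_m|=h2^m$. A vertex of $F_m$ has $2h$ neighbors in $F_{m+1}$ and, if $m\ge1$, $h$ neighbors in $F_{m-1}$.

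We now attach labeled trees to $F_0,F_1,\hdots$, in this order. Each vertex of $F_m$ receives as many children as are needed to bring its degree to $d$, all with label $1$. Recursively, a vertex with label $\ell\ge1$ receives $q-h$ children with label $\ell+1$ and $h$ children with label $\ell-1$. The recursion stops at label $0$. A vertex with label $0$ at depth $n$ below $F_m$ is identified with a vertex of $F_{m+Ln}$.

The vertices to be placed in a given layer $F_m$ all descend from earlier layers, and their number is at most
\begin{equation}\label{room}
\sum_{1\le n\le m/L}|F_{m-Ln}|\,d^n\le|F_m|\sum_{n\ge1}(d2^{-L})^n\le|F_m|.
\end{equation}
We can therefore identify them with distinct vertices of $F_m$. This defines a simple $d$-regular graph $\cH_\infty$, in which each core vertex has at most one parent.

Define a height by $V=m$ on $F_m$, and by
$$V=m+Ln+(L+1)\ell$$
at a vertex with label $\ell$ at depth $n$ below $F_m$. This is compatible with the identifications. The graph has the following three properties.
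\begin{enumerate}[$(a)$]
\item Along any edge, $V$ changes by at most $D$. Each vertex $i\notin F_0$ has $h$ \emph{favored} neighbors of height $V(i)-1$.
\item For every integer $M\ge0$, the set $\{V\le M\}$ has between $2^M$ and $4h2^M$ vertices.
\item There are numbers $r_{ij}\ge q^{-1/2}$, indexed by ordered pairs of neighbors, such that $r_{ij}r_{ji}=1$ and $\sum_jr_{ij}\le2\sqrt q$ for every $i$.
\end{enumerate}
In $(a)$, the favored neighbors are those in the previous layer for a core vertex, and the children with smaller label for any other vertex. For $(b)$, observe that the left-hand side of (\ref{room}) bounds the number of all tree vertices at some depth $n$ below $F_{m-Ln}$, and that these have height at least $m$. For $(c)$, put $r_{ij}=1$ on the edges of the core. If $j$ is a child of $i$ and has label $\ell\ge0$, put
$$r_{ij}=\frac{1+4^{-\ell}}{\sqrt q},\qquad r_{ji}=\frac{\sqrt q}{1+4^{-\ell}}.$$
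At a core vertex, the sum in $(c)$ is at most $3h+\frac12\sqrt q+\frac54\sqrt q\le2\sqrt q$. At a vertex with label $\ell\ge1$, writing $y=4^{-\ell}\le1/4$, it is at most
$$\sqrt q\Big(\frac1{1+y}+1+\frac y4+\frac{4hy}q\Big)\le\sqrt q\Big(2-\frac{4y}5+\frac y4+\frac y2\Big)\le2\sqrt q.$$

\noindent\textbf{The finite graph.} Let $N$ be large and even, and let $M=\lfloor\log_2(N/\log N)\rfloor$. Take two disjoint copies of the subgraph of $\cH_\infty$ induced by $\{V\le M\}$, and call their union $H$. By $(b)$, its number of vertices $|H|$ is of order $N/\log N$. Its degrees fall short of $d$ by an even total $2K\le d|H|$.

By Theorem \ref{facts}$(i)$--$(ii)$ and a diagonal argument, there are $d$-regular graphs $\cG'$ on $N-|H|$ vertices and integers $R\to\infty$ such that $\Lambda(\cG')\le2\sqrt q+\mathrm o(1)$ and all but $\mathrm o(N)$ balls of radius $R$ induce trees. We may assume that $R=\mathrm o(\log\log N)$, so that $Kd^{2R+2}=\mathrm o(N)$. We can then greedily select $K$ such balls whose centers are at pairwise distances greater than $2R+1$. Delete one edge at each center. Join each of the $2K$ endpoints to one vertex of $H$, in such a way that all degrees become $d$. This is the graph $\cG_N$.

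\medskip
\noindent\textbf{Its spectrum.} Let $H^+$ be the union of $H$ and the selected balls. It has $\mathrm o(N)$ vertices, and the subgraph it induces is $H$ with pendant trees. Keep the numbers $r_{ij}$ inside $H$. On the other edges of this subgraph, set $r_{ij}=q^{-1/2}$ in the direction away from $H$ and $r_{ij}=q^{1/2}$ in the direction toward $H$. Property $(c)$ still holds. Summing $2|u_iu_j|\le r_{ij}u_i^2+r_{ji}u_j^2$ over the edges, we obtain
\begin{equation}\label{local}
|u^\top Gu|\le2\sqrt q\,\|u\|^2\quad\mbox{for all $u$ supported in }H^+.
\end{equation}

To pass to the whole graph, we use the IMS localization formula, familiar from the theory of Schr\"odinger operators. Let $f$ be a unit vector orthogonal to $\mathbf 1$, and put
$$\phi_i=\frac\pi2\min\Big(1,\frac{(\dist(i,H)-1)_+}R\Big),\qquad u_i=f_i\cos\phi_i,\qquad v_i=f_i\sin\phi_i.$$
Then $\|u\|^2+\|v\|^2=1$, and
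$$|f^\top Gf-u^\top Gu-v^\top Gv|=\Big|\sum_{i,j}g_{ij}f_if_j\big(1-\cos(\phi_i-\phi_j)\big)\Big|\le\frac{\pi^2d}{8R^2}.$$
The vector $u$ is supported in $H^+$, so (\ref{local}) applies to it. The vector $v$ vanishes on $H$ and at the endpoints of the deleted edges, so $v^\top Gv$ may be computed in $\cG'$. Since $v-f$ is supported in $H^+$, we have $(\mathbf 1^\top v)^2=(\mathbf 1^\top(v-f))^2\le|H^+|$. Thus
$$|v^\top Gv|\le\Lambda(\cG')\|v\|^2+\frac{d|H^+|}{N-|H|}.$$
Combining these bounds gives $\Lambda(\cG_N)\le2\sqrt q+\mathrm o(1)$. In particular, $\cG_N$ is connected and non-bipartite for large $N$.

\medskip
\noindent\textbf{The weights.} Let $Z$ be the set of the $2h$ vertices of $H$ of height $0$. At a vertex of $H\setminus Z$, give relative weight $\lambda$ to the $h$ favored neighbors, which all lie in $H$, and relative weight $1$ to the others. Use uniform weights elsewhere. This defines $A\in\cA(\cG_N)$, and
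\begin{equation}\label{atom}
N\ts(\cG_N)\le\|\bmu\|^{-2}\le2h\,\bmu(Z)^{-2}.
\end{equation}
Consider the Markov chain with transition matrix $A$, and let $\beta=d/(h\lambda)\le25\sqrt d/\lambda$. From $H\setminus Z$, the chain makes a favored step with probability at least $1/(1+\beta)\ge e^{-\beta}\ge1-\beta$. Write $T_S$ for the hitting time of a set $S$, and $T_S^+$ for the first positive time in $S$. We shall use Kac's formula, $\sum_{i\in S}\mu_i\mathbb E_iT_S^+=1$.

Until time $T_H$, the chain is the simple random walk on $\cG_N$. Since $\Lambda(\cG_N)\le d/2$, that walk is at any given vertex with probability at least $1/(2N)$ after $\lceil\log_2(2N)\rceil$ steps. As $|H|\ge cN/\log N$, it follows that
\begin{equation}\label{hit}
\max_i\mathbb E_iT_H\le C(\log N)^2.
\end{equation}
From $H$, the chain reaches $Z$ within $M$ steps with probability at least $e^{-\beta M}$. Repeating the attempt gives $\max_i\mathbb E_iT_Z\le C(\log N)^2e^{\beta M}$. By Kac's formula for $Z$ and (\ref{atom}),
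$$N\ts(\cG_N)\le C(\log N)^4N^{2\beta/\log2}\le CN^{75\sqrt d/\lambda}.$$

\noindent\textbf{Complete breakdown.} Assume finally that $\lambda\ge1100\sqrt d\log d$, which implies $\beta\le1/(4eD)$. Put $\Phi_i=e^{V(i)/D}$ for $i\in H$, and $\Phi_i=e^{M/D}$ otherwise. Let $\partial H$ be the set of vertices of $H$ that have a neighbor outside $H$. By $(a)$, these have height greater than $M-D$. So no step from $H$ multiplies $\Phi$ by more than $e$, while a favored step multiplies it by $e^{-1/D}$. Hence, for $i\in H\setminus Z$,
$$(A\Phi)_i\le(e^{-1/D}+e\beta)\Phi_i\le\Big(1-\frac1{4D}\Big)\Phi_i.$$
On $Z$ we have $\Phi=1$ and $A\Phi\le e$. Outside $H$ we have $A\Phi\le\Phi$, because $\Phi$ is maximal there. The identity $\bmu A\Phi=\bmu\Phi$ therefore gives
$$\sum_{i\in H}\mu_i\Phi_i\le C\bmu(Z).$$
In particular, $\bmu(H)\le C\bmu(Z)$ and $\bmu(\partial H)\le Ce^{-M/D}$. From $H\setminus\partial H$ we have $T_H^+=1$. Kac's formula for $H$ and (\ref{hit}) thus yield
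$$1\le\bmu(H)+C\bmu(\partial H)(\log N)^2\le C\bmu(Z)+\mathrm o(1).$$
So $\bmu(Z)\ge c$ for large $N$, and (\ref{atom}) completes the proof.

\end{document}
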